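# The Labeling Correction in Sequential Monte Carlo Redistricting Estimates a Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential Monte Carlo (SMC) redistricting sampler of McCartan and Imai divides the weight of each plan by $\psi$, the number of orders in which its $n$ districts can be split off. Beyond 13 districts, $\psi$ is replaced by an unbiased importance sampling estimate. We ask what this estimate returns when $n$ is large, and which distribution the sampler then converges to. For a square array of districts, $\psi^{1/n}$ has order $n$, but the $n$th root of the estimate from $M$ draws has order $\min\{n,\sqrt n+\log M\}$. Polynomially many draws therefore return $\psi^{1/2+o(1)}$. Exponentially many draws are necessary and sufficient on every district graph with doubling, superlinear volume growth. The error does not cancel between plans. On a long rectangular grid with fixed width and district size, the sampler with infinitely many particles is at total variation distance $1-o(1)$ from its target whenever $\log M=o(n\log n)$. This holds for every value of the compactness parameter.

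## 1 Introduction

Analysts evaluate a redistricting plan by comparing it with a sample of alternative plans. The comparison can be interpreted only if the distribution of the sample is known. A main attraction of the SMC algorithm of McCartan and Imai (2023) is that it converges to an explicit target.

The algorithm splits off one district at a time, and some plans can be produced in many more orders than others. Its convergence theorem assumes that each plan is divided by the exact number $\psi$ of such orders. For larger problems the authors estimate $\psi$ by importance sampling, and they report an error of about 5% on a plan with 18 districts. Cannon, DeFord and Duchin (2024) studied the repetition of districts in finite SMC samples. We know of no analysis of the estimate of $\psi$, whose effect remains however many plans are sampled.

The orders counted by $\psi$ are known as successive vertex orderings. Work on them includes exact formulas (Fang et al., 2023; Agrawal, Erturk and Louis, 2026) and #P-hardness results (Arenas, Schild and Subercaseaux, 2026). The closest predecessor of our question is Bezáková et al. (2012), who constructed contingency tables whose number is exponentially underestimated by sequential importance sampling. Chatterjee and Diaconis (2018) give a general criterion for the sample size that importance sampling needs. Here we also determine the order of the answer at every smaller sample size.

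The importance sampler grows a random cluster of districts according to the model of Eden (1961). Damron, Hanson and Lam (2018) showed that first-passage clusters of this kind have a boundary of surface order at most times. In contrast, Burdzy and Pal (2020) showed that a *uniform* successive ordering of a square has boundaries of dimension two. These results suggest a mismatch between proposal and target. To measure it we need large deviation bounds, because the estimate is governed by its most extreme draw.

We make three contributions. First, we prove matching large deviation bounds on the square array, which give the order of the $n$th root of the estimate for every number of draws. Second, we show that exponentially many draws are needed on a broad class of irregular graphs. Third, we show that the error can make the output of SMC asymptotically singular to its target on an ordinary rectangular grid.

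These results are asymptotic, and they do not contradict the accuracy reported for 18 districts. They concern the estimator as described in Appendix C.2 of McCartan and Imai (2023). The generalized sampler of O'Sullivan, Imai and McCartan (2026) uses no labeling correction and is unaffected.

Section 2 describes the estimator, and Section 3 determines its size. Section 4 studies its effect on the sampled plans, and Section 5 concludes. Proofs are in the appendices.

## 2 The Labeling Correction

### 2.1 Background

A plan $\xi$ partitions a graph $G$ of precincts into $n$ connected districts of nearly equal population. The target distribution on unlabeled plans is
$$\pi(\xi)\propto e^{-J(\xi)}\tau(\xi)^\rho .$$
Here $\tau(\xi)$ is the product of the districts' spanning tree counts, $\rho\ge0$ controls compactness, and $J$ encodes other preferences.

The *district graph* $H=G/\xi$ has a vertex for each district and an edge for each adjacent pair. Call an ordering $\sigma=(v_1,\dots,v_n)$ of its vertices *valid* if every $A_j=\{v_1,\dots,v_j\}$ is connected. Read backwards, these are the orders in which the districts can be split off. Their number is $\psi$, and the final SMC weight of a plan contains the factor $1/\psi$.

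### 2.2 The Setup

Let $\partial A$ be the set of vertices outside $A$ that have a neighbor in $A$, and put $b_j=|\partial A_j|$. The importance sampler chooses $v_1$ uniformly, and then chooses each $v_{j+1}$ uniformly from $\partial A_j$. It draws $\sigma$ with probability $1/W(\sigma)$, where
$$W=n\prod_{j=1}^{n-1}b_j .$$
Thus $1\le W\le n!$ and $\mathbb EW=\psi$. The estimate $\hat\psi_M$ is the average of $M$ independent copies of $W$.

Write $B(x,r)$ for the closed ball in the graph distance. For $\gamma>1$, we say that $H$ has *$(a,\gamma)$-growth* if every vertex $x$ satisfies
$$|B(x,2r)|\le a|B(x,r)|\quad\text{for all } r>0, \tag{1}$$
$$|B(x,r)|\ge r^\gamma/a\quad\text{for } 1\le r\le\operatorname{diam}H. \tag{2}$$
Square grids qualify with $\gamma=2$. The definition requires neither symmetry nor planarity.

Throughout, $c$ and $C$ are positive constants that may change between occurrences, and
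$$L_M=\min\{n,\ \sqrt n+\log M\}.$$

## 3 The Size of the Estimate

### 3.1 Square Arrays of Districts

A round cluster of $j$ districts has about $\sqrt j$ neighbors, which suggests that a typical draw has $W\approx\sqrt{n!}$. The true count is instead close to $n!$. Our first result describes how the estimate moves from one value to the other.

**Proposition 1.** *Let $H$ be the $N\times N$ grid, with $n=N^2$. There are absolute constants $c,C$ such that $(cn)^n\le\psi\le n^n$ and*
$$cL_M\le\hat\psi_M^{1/n}\le CL_M$$
*with probability tending to one as $n\to\infty$, uniformly in $M\ge1$.*

In particular, if $\log M=n^{u+o(1)}$ with $u\le1$, then
$$\hat\psi_M=\psi^{\max\{1/2,\,u\}+o(1)}.$$
On this scale, $e^{\sqrt n}$ draws are no better than one.

The proposition rests on two tail bounds. We state the upper bound for rectangles, as Section 4 will need them.

**Lemma 1.** *Let $H$ be the $N\times N'$ grid, with $N\le N'\le N^{6/5}$ and $n=NN'$. There is an absolute constant $C$ such that, for all large $N$ and all $L\ge N$,*
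$$\Pr\{W>(CL)^n\}\le e^{-L}.$$

To prove this we run the growth in continuous time. A large $W$ requires many districts to arrive almost simultaneously. A geometric comparison shows that the number of arrivals can barely increase from one time interval to the next. Applying this at every scale bounds the entropy of the arrival times from below.

**Lemma 2.** *If $H$ satisfies (2), there are constants $c,C$ depending only on $a,\gamma$ such that, for all $\ell\ge2$,*
$$\Pr\{W\ge(cn/\ell)^n\}\ge\tfrac14\exp(-Cn\ell^{1-\gamma}).$$
*In particular, $\psi\ge(cn)^n$.*

The rare draws behind Lemma 2 first grow a thin skeleton that passes within distance $\ell$ of every district, and only then fill the gaps.

### 3.2 Irregular District Graphs

The exponent $1/2$ uses the homogeneity of the lattice. The need for exponentially many draws does not.

**Proposition 2.** *Let $H$ have $(a,\gamma)$-growth. There are constants $C,\delta>0$ depending only on $a,\gamma$ such that*
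$$\hat\psi_M/\psi\le\{C(L_M/n)^\delta\}^n$$
*with probability at least $1-2ne^{-\sqrt n}$. There are also constants $c',C'>0$ such that, as $n\to\infty$:*

*(a) if $M\le e^{c'n}$, then $\hat\psi_M\le e^{-n}\psi$ with probability tending to one;*

*(b) if $M\ge e^{C'n}$, then $\hat\psi_M/\psi\to1$ in probability.*

## 4 The Effect on the Sampled Plans

### 4.1 The Limiting Distribution

Fix the map and let the number $S$ of particles tend to infinity. We grant the guarantee of McCartan and Imai (2023, Proposition 1 and its proof). It says that with the exact $\psi$, the weighted sample converges in probability to the law of a plan from $\pi$ with a uniform valid ordering. Define
$$\beta_M(\xi)=\mathbb E\big[\psi/\hat\psi_M\big],\qquad \pi_M(\xi)\propto\pi(\xi)\beta_M(\xi).$$

**Lemma 3.** *(a) If each final weight uses an independent estimate $\hat\psi_M$ in place of $\psi$, the weighted sample converges to $\pi_M$.*

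*(b) If the particle's own ordering is used as one of the $M$ draws, the weighted sample converges to $\pi$. For a given plan and a uniform own ordering, the multiplier $\psi/\hat\psi_M$ then has mean $1$ and variance $\beta_M(\xi)-1$.*

Part (b) is a standard auxiliary-variable device (see, e.g., Lew, Cusumano-Towner and Mansinghka, 2022). By Proposition 1, applying it in the final weights is costly. On a square array with polynomial $M$, its variance is at least $(c\sqrt n)^n$.

### 4.2 Square Maps

A factor shared by all plans would be harmless. The next result shows that $\beta_M$ varies exponentially, even between plans whose district graphs are both two-dimensional.

**Proposition 3.** *There is an absolute $c>0$ with the following property. Fix an integer $\lambda\geq 1$, and divide a square grid of side $\lambda^2N$ into $n=\lambda^2N^2$ districts. Let $\xi$ consist of $\lambda\times\lambda$ squares, and let $\xi'$ consist of horizontal $1\times\lambda^2$ bars. For all large $N$ and all $M\le e^N$,*
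$$\beta_M(\xi')/\beta_M(\xi)\ge(c\lambda)^n .$$

For large $\lambda$, the estimate therefore inflates the odds of the elongated plan by an exponential factor.

### 4.3 Long Maps

On a long map we can describe the whole limiting distribution. Fix integers $w,k\ge2$, with $w$ even if $k=2$. Let $G$ be the grid with $w$ rows and $m$ columns, where $k$ divides $m$. Give each precinct unit population, and require $n=wm/k$ districts of exactly $k$ precincts. Take $J=0$ and any fixed $\rho\ge0$.

Let $\Delta(\xi)$ be the least number of districts in a chain of adjacent districts joining the first column to the last. A district meets at most $k$ columns, with equality only if it is a horizontal $1\times k$ bar. Hence a shortest chain satisfies
$$\#\{\text{districts in the chain that are not horizontal bars}\}\le k\Delta-m. \tag{3}$$

**Proposition 4.** *There are constants $c,C>0$ depending only on $w,k,\rho$ such that, as $m\to\infty$,*
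$$\pi\Big(\Delta\ge\frac mk+cn\Big)\to1,\qquad\text{whereas}\qquad \pi_M\Big(\Delta\le\frac mk+C\,\frac{n+\log M}{\log n}\Big)\ge1-e^{-n}.$$
*In particular, $\|\pi_M-\pi\|_{\mathrm{TV}}\to1$ whenever $\log M=o(n\log n)$.*

By (3), the sampler's plans are then crossed by a chain made almost entirely of districts one precinct thick. No fixed compactness parameter prevents this, and neither does an exponential number of draws.

The simplest case is $w=k=2$, where plans are domino tilings of a ladder. Under the target, the proportion of vertical dominoes tends to $1/\sqrt5$. Under $\pi_M$ it tends to zero.

## 5 Concluding Remarks

The estimate of $\psi$ is unbiased and its proposal has exactly the right support. Nevertheless, on a square array of districts it returns roughly the square root of its target. The error depends on the plan, and more SMC particles do not remove it. Independent runs all converge to the same $\pi_M$, so agreement between runs cannot rule it out. This gives a theoretical reason to prefer weights that avoid $\psi$, such as those of O'Sullivan, Imai and McCartan (2026), when there are many districts.

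Two questions remain. On square maps we have proved an exponential distortion of odds, but not that the total variation distance tends to one. We have also not tracked constants, so finding the number of districts at which the bias matters in practice calls for numerical work.

## References

Agrawal, P., Erturk, A. H. and Louis, A. A. (2026). Successive vertex orderings of graphs. arXiv:2604.07408.

Aldous, D. J. (2016). Weak concentration for first passage percolation times, graph coverage times, and general increasing set-valued processes. *ALEA* 13.

Alexander, K. S. (1997). Approximation of subadditive functions and convergence rates in limiting-shape results. *Ann. Probab.* 25.

Arenas, M., Schild, M. A. and Subercaseaux, B. (2026). Hardness of counting orderings: Taking gadget amplification to the limit. arXiv:2606.29157.

Bezáková, I., Sinclair, A., Štefankovič, D. and Vigoda, E. (2012). Negative examples for sequential importance sampling of binary contingency tables. *Algorithmica* 64.

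Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica* 11.

Burago, D. (1992). Periodic metrics. *Adv. Soviet Math.* 9.

Burdzy, K. and Pal, S. (2020). Twin peaks. *Random Structures Algorithms* 56.

Cannon, S., DeFord, D. and Duchin, M. (2024). Repetition effects in a Sequential Monte Carlo sampler. arXiv:2409.19017.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Damron, M., Hanson, J. and Lam, W.-K. (2018). The size of the boundary in first-passage percolation. *Ann. Appl. Probab.* 28.

Eden, M. (1961). A two-dimensional growth process. *Proc. Fourth Berkeley Symp.* 4.

Fang, L., Huang, H., Pach, J., Tardos, G. and Zuo, J. (2023). Successive vertex orderings of fully regular graphs. *J. Combin. Theory Ser. A* 199.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24.

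Kesten, H. (1993). On the speed of convergence in first-passage percolation. *Ann. Appl. Probab.* 3.

Kneser, M. (1951). Über den Rand von Parallelkörpern. *Math. Nachr.* 5.

Lew, A. K., Cusumano-Towner, M. and Mansinghka, V. K. (2022). Recursive Monte Carlo and variational inference with auxiliary variables. *UAI*.

McCartan, C. and Imai, K. (2023). Sequential Monte Carlo for sampling balanced and compact redistricting plans. *Ann. Appl. Stat.* 17. arXiv:2008.06131.

O'Sullivan, P., Imai, K. and McCartan, C. (2026). Generalized Sequential Monte Carlo sampling for redistricting simulation. arXiv:2603.22188.

Richardson, D. (1973). Random growth in a tessellation. *Proc. Cambridge Philos. Soc.* 74.

Tessera, R. (2007). Volume of spheres in doubling metric measured spaces and in groups of polynomial growth. *Bull. Soc. Math. France* 135.

## Appendix A. Proofs of Propositions

### A.1 Growth in Continuous Time

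We use the representation of Richardson (1973). Condition on $v_1=o$; all bounds will be uniform in $o$. Give the vertices independent exponential weights $\omega_v$ of mean one. The *time* of a path is the total weight of its vertices, excluding the first. Let $T(y,x)$ be the least time of a path from $y$ to $x$, and call a minimizer a *geodesic*. Put
$$T_x=T(o,x),\qquad A(t)=\{x:T_x\le t\},\qquad \nu(I)=\#\{x:T_x\in I\}.$$
Each vertex of $\partial A(t)$ joins at rate one, so the order of arrival is a draw from the importance sampler. The waiting time at size $j$ is $\zeta_j/b_j$, where the $\zeta_j$ are independent mean-one exponentials, independent of the order.

We record three elementary bounds. Suppose that degrees are at most $a$, and let $\theta=1/(ae^2)$. For a given vertex $x$,
$$\Pr\{\text{some self-avoiding $k$-step path starting at $x$ has time}\le\theta k\}\le a^k\frac{(\theta k)^k}{k!}\le e^{-k}. \tag{4}$$
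The same holds for paths ending at $x$. Since $\mathbb Ee^{\omega_v/2}=2$,
$$\Pr\{\text{a given self-avoiding $k$-step path has time}>2k+s\}\le e^{-s/2}. \tag{5}$$
Finally, let $t_j=T_{v_j}$. Given the history up to $t_j$, the count $\nu(t_j,t_j+1]$ dominates a binomial variable with parameters $b_j$ and $1-e^{-1}$. By Hoeffding's inequality, except with probability $ne^{-L/30}$,
$$b_j\le L+2\nu(t_j,t_j+1]\quad\text{for all }j. \tag{6}$$

The next lemma uses the method of Janson (2004).

**Lemma 4.** *Suppose that $n$ events, each of probability at most $q<1$, fall into $\chi$ classes of independent events. The number $Z$ of events that occur satisfies*
$$\Pr(Z\ge\epsilon n)\le\exp\{-(\epsilon\log(1/q)-1)n/\chi\}.$$

*Proof.* Let $\lambda=\log(1/q)$, and let $Z_i$ be the count in class $i$. Hölder's inequality gives $\mathbb Ee^{\lambda Z/\chi}\le\prod_i(\mathbb Ee^{\lambda Z_i})^{1/\chi}\le2^{n/\chi}$. Apply Markov's inequality. ∎

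### A.2 Proof of Lemma 2

Put $r_i=2^i\ell$, and let $K\ge0$ be the first index with $r_K\ge\operatorname{diam}H$. Let $\mathcal N_K=\{o\}$. For $i<K$, let $\mathcal N_i$ be a maximal set of vertices at pairwise distances greater than $r_i$. Every vertex is within $r_i$ of $\mathcal N_i$. For $i<K$ the balls of radius $r_i/2$ about the points of $\mathcal N_i$ are disjoint, so (2) gives $|\mathcal N_i|\le Cnr_i^{-\gamma}$.

For $i<K$, join each point of $\mathcal N_i$ to $\mathcal N_{i+1}$ by a path of at most $2r_i$ steps. Let $F$ be the event that, for each $i$, all vertices on the paths of level $i$ have weight at most $4^{-i}$. Since $\Pr(\omega_v\le u)\ge u/2$ for $u\le1$, and $\gamma>1$,
$$\Pr(F)\ge\prod_{i<K}(4^{-i}/2)^{3r_i|\mathcal N_i|}\ge\exp(-Cn\ell^{1-\gamma}).$$

On $F$, every point of $\mathcal N_0$ is reached by time $\sum_i2r_i4^{-i}\le4\ell$. Conditioning on $F$ increases the mean of no weight, so $\mathbb E(T_x\mid F)\le5\ell$ for all $x$. With probability at least $\Pr(F)/2$, therefore,
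$$\sum_{j=1}^{n-1}\frac{(n-j)\zeta_j}{b_j}=\sum_xT_x\le10\ell n .$$
On this event the arithmetic–geometric mean inequality gives
$$W\ge n!\,(20\ell)^{-(n-1)}\prod_j\zeta_j .$$

Since $\mathbb E\zeta_j^{-1/2}\le2$, we have $\Pr(\prod_j\zeta_j\le\eta^{n-1})\le(2\sqrt\eta)^{n-1}$. For a small constant $\eta$ this is at most $\Pr(F)/4$, because $\Pr(F)\ge e^{-Cn}$. The tail bound follows. Taking $\ell=2$ and using $\psi=\mathbb EW$ gives the last assertion. ∎

### A.3 Proof of Lemma 1

Here $H$ is the rectangle of Lemma 1, $N$ is large, $|\cdot|$ is the $\ell^1$ norm, and $\theta=1/(4e^2)$. We use the following estimate, proved in Appendix B.

**Lemma 5.** *There is a norm $\mu$ on $\mathbb R^2$, with $\theta|z|\le\mu(z)\le|z|$, such that*
$$\Pr\{|T(y,x)-\mu(x-y)|>s\}\le2e^{-cs^2/R}$$
*whenever $x,y\in H$, $\mu(x-y)\le4R$ and $CR^{4/5}\le s\le R$.*

The main step compares arrivals in consecutive intervals. It adapts the contraction argument of Kneser (1951) for parallel sets.

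**Lemma 6.** *There is a constant $h_0$ with the following property. Let $h\ge h_0$ and $h^{-1/20}\le\epsilon\le h_0^{-1/20}$, and put $n_i=\nu(ih,(i+1)h]$ for $i\in\mathbb Z$. Except with probability $\exp(-c\epsilon^6n/h)$,*
$$\sum_i|n_i-n_{i-1}|\le C\epsilon n+CNh/\epsilon .$$

*Proof.* Put $R=h/\epsilon$ and $s=\epsilon h$. Then $s/R^{4/5}\ge h^{1/10}$ and $s^2/R=\epsilon^3h\ge h^{17/20}$, so Lemma 5 applies when $h_0$ is large.

*Good vertices.* Let $B_x=\{y\in H:\mu(x-y)\le3R\}$. Call $x$ *good* if both of the following hold:

- every path inside $B_x$ from a vertex $y$ to $x$ has time at least $\mu(x-y)-s$;
- whenever $\mu(x-y)\le2R$, some such path has time at most $\mu(x-y)+s$.

These conditions hold if $|T(y,x)-\mu(x-y)|\le s$ for all $y$ with $\mu(x-y)\le4R$. Indeed, a path to $x$ of time at most $2R+s$ then cannot leave $B_x$. For good $x$ and every $y\in H$, considering the final part of a path inside $B_x$ gives
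$$T(y,x)\ge\min\{\mu(x-y),3R-1\}-s. \tag{7}$$

Call $x$ *very good* if all vertices within $\mu$-distance $R$ of it are good. By Lemma 5, this fails with probability at most $CR^4e^{-c\epsilon^3h}\le e^{-c'\epsilon^3h}$. It depends only on the weights within $\mu$-distance $4R$ of $x$. We can thus apply Lemma 4 with at most $CR^2$ residue classes. Except with probability $\exp(-c\epsilon^6n/h)$, at most $\epsilon n$ vertices are not very good.

*Arrival times as distances.* Fix $t\ge R$. Let $A=A(t-R)$ and $d_A(z)=\min_{y\in A}\mu(z-y)$. We claim that if $x\notin A$ is good, and either $T_x\le t+h$ or $d_A(x)\le2R$, then
$$|T_x-(t-R)-d_A(x)|\le s+1. \tag{8}$$
Let $v$ be the first vertex outside $A$ on a geodesic from $o$ to $x$. It is adjacent to $A$, so (7) gives
$$T_x=T_v+T(v,x)\ge t-R+\min\{d_A(x),3R\}-1-s .$$
Thus $T_x\le t+h$ implies $d_A(x)\le2R$. When $d_A(x)\le2R$, goodness also gives $T_x\le t-R+d_A(x)+s$. This proves (8).

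*Comparing two intervals.* The unit squares centered at the vertices of $H$ form a convex set. Let $U$ be the union of the squares of very good vertices with $T_x\in(t,t+h]$. Put $s'=s+3$. By (8), we have $R-s'\le d_A\le R+h+s'$ on $U$.

Assign each point of the plane to its $\mu$-nearest point of $A$, breaking ties by a fixed order. If $z$ is assigned to $y$, then so is every point $z'$ of the segment from $y$ to $z$. Indeed, by the triangle inequality, $y$ is nearest to $z'$, and any point of $A$ nearest to $z'$ is also nearest to $z$.

Consider the rays $\{y+ru:r>0\}$, with $y\in A$ and $\mu(u)=1$, that contain a point of $U$ assigned to $y$. On each ray take the segment
$$R-h+s'<r<R-s'.$$
These segments are disjoint, and $d_A=r$ along them. By convexity they are covered by squares of vertices of $H$. Each vertex whose square meets a segment is within $\mu$-distance $2h+2\le R$ of a very good vertex, so it is good. By (8), it arrives in $(t-h,t]$.

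Let $\Theta$ be the total angular measure of the rays, summed over $y$, in polar coordinates for $\mu$. Then
$$\operatorname{area}(U)\le\Theta(R+h+s')(h+2s'),\qquad \nu(t-h,t]\ge\Theta(R-h)(h-2s').$$
Hence the number of very good vertices arriving in $(t,t+h]$ is at most $(1+C\epsilon)\,\nu(t-h,t]$.

Apply this with $t=ih\ge R$. Good vertices counted by the earlier $n_i$ have $T_x\le R+h$. By (7) they lie within $\mu$-distance $2R$ of $o$, so there are at most $CNR$ of them. Therefore
$$\sum_i(n_i-n_{i-1})_+\le C\epsilon n+CNR .$$
The differences $n_i-n_{i-1}$ sum to zero, so their absolute sum is twice the left side. ∎

We can now prove Lemma 1. Since $W\le n^n$, assume $N\le L\le n$. Choose a power of two $\ell$ with $n/(2L)<\ell\le n/L$, so that $\ell\le N'$.

Reduce the arrival times modulo $\ell$. For $h=1,2,4,\dots,\ell$, let $p^h_i$ be the proportion that fall in $(ih,(i+1)h]$, with $i$ taken modulo $\ell/h$. Let $\mathrm{Ent}_h$ be the entropy of $p^h$, so that $\mathrm{Ent}_\ell=0$. By concavity, the binary entropy of $u$ is at least $\log2-|2u-1|$. The chain rule therefore gives
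$$\mathrm{Ent}_h\ge\mathrm{Ent}_{2h}+\log2-\sum_i|p^h_{2i+1}-p^h_{2i}|. \tag{9}$$

For $h_0\le h\le\ell/h_0$, apply Lemma 6 with $\epsilon_h=\min\{h,\ell/h\}^{-1/20}$. We have $Nh/(\epsilon_hn)\le h/(\epsilon_h\ell)\le\epsilon_h$. Hence the sum in (9) is at most $C\epsilon_h$, except with probability $\exp\{-cL(\ell/h)^{7/10}\}$. At the boundedly many other scales, the sum is at most one. The total of the $\epsilon_h$ is bounded by a constant, so
$$\mathrm{Ent}_1\ge\log\ell-C$$
except with probability $Ce^{-cL}$.

Write $p_i=p^1_i$. By (6) and Jensen's inequality,
$$\begin{aligned}
\frac1n\sum_j\log b_j&\le\sum_ip_i\log(L+2np_i+2np_{i+1})\\
&=\log n-\mathrm{Ent}_1+\sum_{i:\,p_i>0}p_i\log\frac{L/n+2p_i+2p_{i+1}}{p_i}\\
&\le\log n-\mathrm{Ent}_1+\log5\ \le\ \log L+C .
\end{aligned}$$
Thus $W\le(CL)^n$ except with probability $(n+C)e^{-cL}$. Replacing $L$ by a large constant multiple of itself completes the proof. ∎

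### A.4 Proof of Proposition 1

The square grid satisfies (2) with $\gamma=2$, so Lemma 2 gives the lower bound on $\psi$. The upper bound on $\psi$ is trivial.

If $L_M<n$, Lemma 1 shows that all $M$ draws are at most $(CL_M)^n$, except with probability $Me^{-L_M}=e^{-\sqrt n}$. If $L_M=n$, use $W\le n^n$.

For the lower bound, first suppose $\log M\le\sqrt n$. In the square grid, a set of $j\le n/2$ vertices has at least $\sqrt j$ edges to its complement (Bollobás and Leader, 1991). Hence $b_j\ge\frac14\sqrt{\min\{j,n-j\}}$, and every valid ordering satisfies
$$W\ge(c\sqrt n)^n. \tag{10}$$

Now suppose $\log M>\sqrt n$, and put $L=\frac12\min\{n,\log M\}\ge L_M/4$. Apply Lemma 2 with $\ell$ a large constant multiple of $n/L$. A draw then has $W\ge(cL)^n$ with some probability $q\ge e^{-L}$. Since $Mq\ge e^{\sqrt n/2}$, the proportion of such draws is at least $q/2$ with probability tending to one. In that case $\hat\psi_M\ge\frac12e^{-n}(cL)^n$. ∎

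### A.5 Proof of Proposition 2

The argument is a random version of annular decay in doubling spaces (Tessera, 2007). By (1), degrees are at most $a$, and balls of radius $r\ge2$ have at most $r^C$ vertices.

Let $h$ exceed a large constant $h_1$, and put $r=\lceil2h/\theta\rceil$. Fix a shortest path in the graph for each ordered pair of vertices. Call $x$ *good* if:

- no self-avoiding $r$-step path ending at $x$ has time at most $2h$;
- the fixed path from $u$ to $v$ has time at most $h/4$ whenever $u\in B(x,2r)$ and $v\in B(u,h/16)$.

By (4) and (5), this fails with probability at most $e^{-ch}$. It depends only on the weights in $B(x,3r)$. Choose $C_1\ge 1$ so that balls of radius $6r$ have at most $h^{C_1}$ vertices. Greedy coloring and Lemma 4 show that at most $nh^{-1/2}$ vertices are bad, except with probability $\exp(-n/h^{C_1})$.

Let $t\ge h$, and let $x$ be good with $T_x\in(t,t+h]$. Let $y$ be the first vertex with $T_y>t-h$ on a geodesic from $o$ to $x$. The first condition gives $y\in B(x,r)$. The second gives $T_y\le t-3h/4$, and it shows that all of $B(y,h/16)$ arrives in $(t-2h,t]$.

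Let each such $x$ spread a unit of mass evenly over its ball $B(y,h/16)$. A vertex $v$ receives mass only from $B(v,2r)$. For each sender, (1) gives
$$|B(v,2r)|\le|B(y,3r)|\le C|B(y,h/16)|.$$
So $v$ receives at most a constant $C_2$ in total. If instead $t<h$, the good vertices arriving in $(t,t+h]$ lie in $B(o,r)$. For all real $t$, therefore,
$$\nu(t,t+h]\le C_2\,\nu(t-2h,t]+nh^{-1/2}+h^{C_1}.$$
Put $Q(h)=\sup_t\nu(t,t+h]/n$ and $\kappa=C_2/(1+C_2)<1$. Adding $C_2\,\nu(t,t+h]$ to both sides yields
$$Q(h)\le\kappa Q(3h)+h^{-1/2}+h^{C_1}/n .$$

Let $K=2C_1+2$ and $h_1\le\ell\le n^{1/K}$. Iterating over $h=\ell,3\ell,9\ell,\dots$ up to $\ell^2$ gives $Q(1)\le Q(\ell)\le C\ell^{-\delta'}$ for some $\delta'\in(0,1/2]$. Combining this with (6) for $L=n/\ell$,
$$\Pr\{W>(Cn\ell^{-\delta'})^n\}\le2n\exp(-n/\ell^K).$$

Choose $\ell$ by $\ell^K=n/L_M$. If $\ell\ge h_1$, take a union bound over the $M$ draws. If $\ell<h_1$, use $W\le n^n$. Dividing by $\psi\ge(cn)^n$ proves the first assertion with $\delta=\delta'/K$, and (a) follows.

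For (b), we have $\mathbb EW^2\le n!\,\psi$. Hence $\operatorname{Var}(\hat\psi_M/\psi)\le n!/(M\psi)\le C^n/M$. ∎

### A.6 Proof of Lemma 3

Each exact weight is multiplied by $X=\psi/\hat\psi_M$. Given the particles, these multipliers are independent and bounded. The exact weights take finitely many positive values, so each normalized weight is $O(1/S)$. By Chebyshev's inequality, replacing each $X$ by its conditional mean does not change the limit. This proves (a).

A uniform valid ordering has density $W/\psi$ with respect to the importance sampler. Let $W_1,\dots,W_M$ be independent draws with average $\overline W$. In the setting of (b), symmetry gives
$$\mathbb EX^r=\mathbb E\Big[\frac{W_1}{\psi}\Big(\frac{\psi}{\overline W}\Big)^r\Big]=\mathbb E\Big[\Big(\frac\psi{\overline W}\Big)^{r-1}\Big].$$
The cases $r=1$ and $r=2$ prove (b). ∎

### A.7 Proof of Proposition 3

The district graph of $\xi$ is a square grid, so (10) gives $\beta_M(\xi)\le(C\sqrt n)^n$.

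The district graph of $\xi'$ is the $N\times\lambda^2N$ grid, and $\lambda^2N\le N^{6/5}$ for large $N$. Its balls satisfy $|B(x,r)|\ge(r/2)\min\{r/2,N\}\ge r^{3/2}/4$ for $1\le r\le\operatorname{diam}H$. Lemma 2 thus gives $\psi\ge(cn)^n$ with an absolute constant $c$.

Lemma 1 with $L=2N$ gives $\hat\psi_M\le(CN)^n$ with probability at least $1/2$. Since $N=\sqrt n/\lambda$, we obtain $\beta_M(\xi')\ge(c\lambda\sqrt n)^n$. ∎

### A.8 Proof of Proposition 4

Constants here depend only on $w,k,\rho$, and not on the plan.

*The true count.* We first show that
$$\log\psi=(n-\Delta)\log n+O(n). \tag{11}$$
A shortest chain meets every column, so every district is within distance $w$ of it. List the chain in order, followed by the districts at distance $1,2,\dots,w$ from it, in any order within each layer. This gives at least $(n-\Delta)!\,w^{-n}$ valid orderings.

Conversely, in a valid ordering assign to each vertex after the first an earlier neighbor as its parent. At most $n(4k)^n$ rooted trees can result. Each contains a path with $\Delta$ vertices. Along this path the positions in the ordering must first decrease and then increase, which allows at most $2^\Delta$ of the $\Delta!$ relative orders. Hence
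$$\psi\le n(4k)^n2^\Delta\, n!/\Delta!\le C^n(n-\Delta)!.$$
Since $n^je^{-n}\le j!\le n^j$ for $0\le j\le n$, this proves (11).

*The estimate.* The columns met by $A_j$ form an interval. Enlarge it by one column on each side, and let $U_j$ count the districts outside $A_j$ that meet the enlarged interval. Every column that is met but not covered by $A_j$ meets a district of $\partial A_j$. For $j<n$ it follows that
$$b_j\le U_j\le w(kb_j+2)\le Cb_j .$$

Call step $j$ *advancing* if $v_{j+1}$ meets a column that $A_j$ does not meet. Such a district must meet one of the two added columns, so at most $2w$ choices advance. An advancing step has $U_{j+1}\le U_j+wk$, and any other step has $U_{j+1}=U_j-1$. Telescoping $\log(U_j!)$, with $U_1\le C$ and $U_n=0$, gives
$$\sum_{j\text{ not advancing}}\log U_j\le C+wk\sum_{j\text{ advancing}}\log(U_j+wk).$$
Therefore
$$W^{1/(wk+1)}\le C^n\prod_{j\text{ advancing}}b_j .$$

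Given the past, the factor that step $j$ contributes to this product has mean at most $1+2w$. Thus $\mathbb EW^{1/(wk+1)}\le C^n$. By Markov's inequality and a union bound, $\hat\psi_M\le(2MC^n)^{wk+1}$ with probability at least $1/2$. Also $\hat\psi_M\ge1$ always. Together with (11), this gives
$$\log\beta_M(\xi)=(n-\Delta(\xi))\log n+O(n+\log M). \tag{12}$$

*The limiting distribution.* There are at most $C^n$ plans, each with $1\le\tau(\xi)^\rho\le C^n$. The plan $\xi_0$ of horizontal bars therefore has $\pi(\xi_0)\ge e^{-Cn}$, and it has $\Delta(\xi_0)=m/k$. Comparing with $\xi_0$ in (12),
$$\pi_M(\Delta\ge m/k+u)\le\exp\{C(n+\log M)-u\log n\}.$$
This proves the assertion about $\pi_M$.

*The target.* Read a plan from left to right. Let the state after column $i$ be the collection of districts that meet both columns $i$ and $i+1$, recorded relative to column $i$. A transition lists the districts whose leftmost column is the next one. Its weight is the product of their values of $\tau^\rho$. Plans then correspond to walks of length $m$ from the empty state to itself in a finite weighted directed multigraph.

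Restrict to the strongly connected component of the empty state, and normalize the weights by the Perron–Frobenius eigenvector. Then $\pi$ is the law of a finite irreducible Markov chain, conditioned to be in the empty state at time $m$. The period divides $k$, and hence $m$, so the conditioning event has probability bounded away from zero.

Traverse a $w\times k$ block column by column, alternately upwards and downwards, and cut the path into $w$ districts of size $k$. By our assumptions on $w$ and $k$, none is a horizontal bar. This block is a closed walk at the empty state. By the ergodic theorem it occurs in at least $cn$ disjoint places with probability tending to one, and this remains true after conditioning.

Every chain across the map uses a district from each such block. So (3) gives $\Delta\ge m/k+cn/k$. ∎

## Appendix B. Passage Time Estimates

This appendix proves Lemma 5. For edge weights on the full lattice, such estimates are due to Kesten (1993) and Alexander (1997). We give a direct proof for vertex weights in a rectangle. The martingale follows Aldous (2016), and the halving argument follows Burago (1992).

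### B.1 Concentration

In a finite connected graph, let $T=T(y,x)$ and $f(A)=\mathbb E\min_{z\in A}T(z,x)$. Suppose $x\notin A$. For $v\in\partial A$, the difference $u_v=f(A)-f(A\cup\{v\})$ lies in $[0,1]$, since adding $v$ saves at most $\omega_v$. Conditioning on the first arrival gives $\sum_vu_v=1$. Hence
$$\sum_{v\in\partial A}(e^{-\lambda u_v}-1)\le-\lambda+\lambda^2\qquad(|\lambda|\le1).$$

For the growth started at $y$ and stopped at $T$, the process $\exp\{\lambda f(A(t))+(\lambda-\lambda^2)t\}$ is therefore a supermartingale. It follows that $\mathbb Ee^{(\lambda-\lambda^2)T}\le e^{\lambda\mathbb ET}$. Taking $\lambda=\pm s/\{2(\mathbb ET+s)\}$ gives
$$\Pr(|T-\mathbb ET|>s)\le2\exp\Big\{-\frac{s^2}{4(\mathbb ET+s)}\Big\}. \tag{13}$$
Exhaustion by boxes extends (13) to $\mathbb Z^2$.

### B.2 The Mean on the Full Lattice

On $\mathbb Z^2$, the function $g(z)=\mathbb ET(0,z)$ is even, subadditive and at most $|z|$. So $\mu(z)=\lim_jg(jz)/j\le g(z)$ extends to a seminorm on $\mathbb R^2$. By (4) it satisfies $\mu(z)\ge\theta|z|$.

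Let $d=|z|$ be large, and put $r=\lceil d^{3/4}\rceil$. By (4), (13) and a union bound, some configuration of weights has all of the following properties:

- $T(0,2z)\le g(2z)+r$;
- a geodesic from $0$ to $2z$ has at most $Cd$ steps;
- $T(u,v)\ge g(v-u)-d^{1/2}$ whenever $|u|\le Cd$ and $|v-u|\le r$.

Cut this geodesic into at most $Cd^{1/4}$ pieces of at most $r$ steps, with displacements $z_i$. Then $\sum_iz_i=2z$ and $\sum_ig(z_i)\le g(2z)+Cd^{3/4}$.

Consider the coefficients $a_i\in[0,1]$ that satisfy
$$\sum_ia_iz_i=z,\qquad\sum_ia_ig(z_i)=\tfrac12\sum_ig(z_i).$$
They form a polytope containing $(\frac12,\dots,\frac12)$, and an extreme point has at most three fractional coordinates. Rounding these down and using subadditivity gives
$$g(z)\le\tfrac12\sum_ig(z_i)+3r\le\tfrac12g(2z)+C|z|^{3/4}.$$
After enlarging $C$, the resulting bound on $g(z)$ holds for all $z$. Iterating along $z,2z,4z,\dots$ yields
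$$\mu(z)\le g(z)\le\mu(z)+C|z|^{3/4}. \tag{14}$$

### B.3 The Mean in a Rectangle

Write $T_H$ for passage times within $H$. Restricting paths can only increase times, so $\mathbb ET_H(y,x)\ge\mu(x-y)$.

For an upper bound we may assume that $d=|x-y|$ is large. Put $r=\lceil d^{4/5}\rceil$, which is $o(N)$ because $d\le2N^{6/5}$. Move $x$ and $y$ by $O(r)$ steps to points farther than $4r/\theta$ from the sides of $H$. Round equally spaced points of the segment between the moved points. This gives a sequence of $O(d^{1/5})$ vertices $u_i$, all this far from the sides, with
$$|u_i-u_{i-1}|\le r,\qquad\sum_i\mu(u_i-u_{i-1})\le\mu(x-y)+Cr .$$

By (4) and (5), a geodesic of $\mathbb Z^2$ from $u_{i-1}$ to $u_i$ stays in $H$, except with probability $Ce^{-cr}$. Also $\mathbb ET_H(u_{i-1},u_i)^2\le2r^2$. The Cauchy–Schwarz inequality then gives $\mathbb ET_H(u_{i-1},u_i)\le g(u_i-u_{i-1})+C$. Summing and using (14),
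$$0\le\mathbb ET_H(y,x)-\mu(x-y)\le Cr+Cd^{1/5}r^{3/4}\le Cd^{4/5}.$$
Together with (13), this proves Lemma 5. ∎
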